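# A short proof of the tight relation between single-row and multi-row facility layouts

Claude

*Autonomous unpublished manuscript*

In the Multi-Row Facility Layout Problem, $n$ departments of given lengths are placed in $m$ rows without overlaps so as to minimize a weighted sum of their horizontal distances. Let $v_m^*$ be the optimal value. Dahlbeck, Fischer and Hungerländer showed for $n\ge 3$ that $v_2^*\le\frac{n-2}{n-1}v_1^*$ and that no smaller factor is valid for all instances. Their proof of tightness solves a family of double-row instances exactly by a long exchange argument. We give short, self-contained proofs of both statements. The upper bound follows by cutting a single-row layout at its most expensive gap. Tightness follows, for the same instances, by adding up at most one triangle inequality per department. Both arguments apply unchanged to every $m\le n$ and give the best possible factor $\frac{n-m}{n-1}$. We also recover the known bound $v_m^*\le v_1^*/m$ for departments of equal length.

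**Key words.** Facility layout; Row Layout Problem; Worst-case analysis

## 1 Introduction

An instance of the Multi-Row Facility Layout Problem (MRFLP) has departments $[n]:=\{1,\dots,n\}$, lengths $\ell_i>0$, $i\in[n]$, and weights $w_{ij}\ge 0$, $i,j\in[n]$, $i<j$. An *$m$-row layout* gives each department $i$ a row $r_i\in[m]$ and a center $p_i\in\mathbb R$ such that

$$
|p_i-p_j|\ge\frac{\ell_i+\ell_j}{2}\qquad\text{whenever } i\ne j \text{ and } r_i=r_j. \tag{1}
$$

Its *value* is

$$
v(p):=\sum_{i<j}w_{ij}|p_i-p_j|,
$$

and $v_m^*$ denotes the smallest value of an $m$-row layout. The cases $m=1$ and $m=2$ are the Single-Row (SRFLP) and the Double-Row Facility Layout Problem (DRFLP). An instance is *equidistant* if all lengths agree.

The SRFLP goes back to Simmons [8]. For the DRFLP we refer to Chung and Tanchoco [3], for exact methods to [7], and for a survey to [2]. Lower bounds for the DRFLP based on star inequalities, machine scheduling and a model in distance variables are developed in [4].

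In practice the SRFLP is much easier to solve than the DRFLP, so it is useful to know what $v_1^*$ says about $v_2^*$. This question was answered by Dahlbeck, Fischer and Hungerländer [5], the work closest to this paper. They proved $v_m^*\le v_1^*/m$ for equidistant instances [5, Theorem 5, Corollary 6] and $(n-1)v_2^*\le(n-2)v_1^*$ for arbitrary lengths [5, Proposition 9]. Their main theorem on the DRFLP [5, Theorem 12] says that the latter bound is tight: for every $n\ge3$ there is an explicit family of instances, indexed by $0<\varepsilon\le\frac1{10}$, on which $v_2^*/v_1^*$ is within $O(\varepsilon)$ of $\frac{n-2}{n-1}$. Their proof is the only one we know of. It rests on [5, Lemma 11], which identifies an optimal double-row layout of these instances through several pages of nested case distinctions.

The following rescaled version of [5, Example 10b)] illustrates both bounds.

**Example 1.** *Let $n=4$, $\ell_1=\ell_2=\ell_3=1$, $\ell_4=19$, and let the non-zero weights be $w_{12}=w_{23}=10$ and $w_{34}=1$.*

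- *In a single row, each of the three weighted pairs costs at least $10$. The centers $(0,1,2,12)$ attain this, so $v_1^*=30$.*
- *Moving department 4 to a second row, opposite department 3, gives the value $20$. By Theorem 5 below with $\varepsilon=\frac1{10}$, no double-row layout has value less than $0.9^2\cdot 20=16.2$. So a second row need not halve the optimal value.*

### 1.1 Main contribution

We reprove the above relations from first principles and extend those for arbitrary lengths to more than two rows.

- We write the value of a single-row layout as a sum with one term per gap. Closing a gap deletes its term. This gives $v_m^*\le v_1^*/m$ for equidistant instances, see Section 2, and $v_m^*\le\frac{n-m}{n-1}v_1^*$ for all instances with $n\ge2$ and $m\in[n]$, see Section 3.1.
- For the instances of [5, Theorem 12] with $n\ge3$, and for all $m\in[n]$ and $0<\varepsilon<1$, we prove $v_m^*\ge(1-\varepsilon)^2\frac{n-m}{n-1}v_1^*$, see Section 3.2. The case $m=2$ gives that theorem with an explicit error term $2\varepsilon$ that does not depend on $n$.

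The main simplification is that we bound the value of every feasible layout directly. The description of an optimal layout in [5, Lemma 11] is therefore not needed, and we do not reprove it.

The extremal instances and the equidistant layouts are taken from [5]. Our two tools are standard. Writing the objective as a sum over cuts is familiar from linear arrangement problems, see [6], and triangle inequalities on the distances between departments are used, e.g., in [1].

## 2 The row layout problem with equal lengths

Both upper bounds use the following operation, which we define for arbitrary lengths.

**Definition 2.** *Let $p$ be a single-row layout, with the departments numbered from left to right. For $k\in[n-1]$, the $k$-th gap has width $g_k:=p_{k+1}-p_k$ and load $c_k:=\sum_{i\le k<j}w_{ij}$. Closing the gaps in a set $S\subseteq[n-1]$ means passing to the centers*

$$
p^S_j:=\sum_{k\in[j-1]\setminus S}g_k,\qquad j\in[n].
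$$

The distance of two departments is the total width of the open gaps between them. Collecting the terms of each gap gives

$$
v(p)=\sum_{k\in[n-1]}c_kg_k\qquad\text{and}\qquad v(p^S)=\sum_{k\in[n-1]\setminus S}c_kg_k. \tag{2}
$$

In this notation, the averaging argument of [5, Theorem 5] reads as follows.

**Proposition 3.** *Let $p$ be a single-row layout of an equidistant instance and let $m\ge1$. Then there are $m$ layouts with $m$ rows whose values sum to $v(p)$. In particular, $v_m^*\le v_1^*/m$.*

*Proof.* Number the departments from left to right and choose the rows $r_j\equiv j\pmod m$. For $a\in[m]$, the $a$-th layout keeps the gaps $k\equiv a\pmod m$ open and closes all others. Two departments in the same row are separated by at least $m$ consecutive gaps. One of these is open, and its width is at least the common length, so (1) holds. Every gap is open in exactly one of the $m$ layouts, so by (2) their values sum to $v(p)$. For the last claim, take $p$ optimal. □

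## 3 The row layout problem with arbitrary lengths

In Section 3.1 we prove the upper bound with factor $\frac{n-m}{n-1}$. In Section 3.2 we show that this factor cannot be decreased.

### 3.1 Multi-row layouts from single-row layouts

**Proposition 4.** *Let $n\ge2$, let $m\in[n]$ and let $p$ be a single-row layout. Then there is an $m$-row layout of value at most $\frac{n-m}{n-1}v(p)$. In particular,*

$$
v_m^*\le\frac{n-m}{n-1}\,v_1^*.
$$

*Proof.* Let $S$ consist of $m-1$ gaps with the largest products $c_kg_k$. These gaps cut the layout into $m$ blocks of consecutive departments. Give each block its own row and close the gaps in $S$. Distances within a block do not change, so (1) holds. By (2), the new value is the sum of the $n-m$ smallest of the $n-1$ terms of $v(p)$, which is at most $\frac{n-m}{n-1}v(p)$. □

### 3.2 Tightness of the bound

For $n\ge3$ and $0<\varepsilon<1$, let $I(n,\varepsilon)$ be the instance defined as in [5, Theorem 12]. Its lengths are

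$$
\ell_1=\ell_2=\ell_3=\varepsilon,\qquad \ell_j=2\varepsilon^{4-j}-\ell_{j-1},\quad 4\le j\le n.
$$

Its only non-zero weights are $u_j:=w_{(j-1)j}$, $2\le j\le n$, given by

$$
u_2=1,\qquad u_j=\varepsilon^{j-3},\quad 3\le j\le n.
$$

For $j\ge4$, the bounds $0<\ell_{j-1}\le2\varepsilon^{5-j}$ imply $2(1-\varepsilon)\varepsilon^{4-j}\le\ell_j\le2\varepsilon^{4-j}$. Since $\ell_3=\varepsilon$, induction gives the latter bounds for all $j\ge4$. Hence all lengths are positive, and

$$
u_j\,\frac{\ell_i+\ell_j}{2}\ge(1-\varepsilon)\varepsilon,\qquad 1\le i<j\le n. \tag{3}
$$

Indeed, the left-hand side equals $\varepsilon$ for $j\le3$, and for $j\ge4$ the term $u_j\ell_j/2$ alone is large enough.

**Theorem 5.** *Let $n\ge3$, $m\in[n]$ and $0<\varepsilon<1$. Then the instance $I(n,\varepsilon)$ satisfies*

$$
\frac{v_m^*}{v_1^*}\ \ge\ (1-\varepsilon)^2\,\frac{n-m}{n-1}\ >\ \frac{n-m}{n-1}-2\varepsilon.
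$$

*Proof.* In a single row, each pair $j-1,j$ costs at least $u_j(\ell_{j-1}+\ell_j)/2=\varepsilon$. Equality holds for all these pairs if $1,\dots,n$ are placed side by side in this order. So $v_1^*=(n-1)\varepsilon$.

Now take any $m$-row layout and put $d_k:=|p_k-p_{k-1}|$, so that $v(p)=\sum_{k=2}^n u_kd_k$. Let $J$ be the set of departments that share their row with a department of smaller index. Each row contains at most one department outside $J$, hence $|J|\ge n-m$.

For $j\in J$, let $i(j)$ be the largest index smaller than $j$ in the row of $j$. By (3), (1) and the triangle inequality,

$$
(1-\varepsilon)\varepsilon\ \le\ u_j\,|p_j-p_{i(j)}|\ \le\ u_j\sum_{k=i(j)+1}^{j}d_k,\qquad j\in J. \tag{4}
$$

Add these inequalities and consider the coefficient of each $d_k$ on the right.

- For $k\ge3$, the distance $d_k$ occurs only when $j\ge k$. Its coefficient is thus at most $\sum_{j=k}^n u_j\le u_k/(1-\varepsilon)$.
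- The distance $d_2$ occurs only when $i(j)=1$, that is, when $j$ is the second smallest index in the row of department 1. So it occurs at most once, with a coefficient $u_j\le u_2$.

Therefore

$$
(n-m)(1-\varepsilon)\varepsilon\ \le\ \frac1{1-\varepsilon}\sum_{k=2}^n u_kd_k\ =\ \frac{v(p)}{1-\varepsilon}.
$$

Thus $v_m^*\ge(1-\varepsilon)^2(n-m)\varepsilon$, and dividing by $v_1^*$ gives the first inequality of the theorem. The second holds because $0<1-(1-\varepsilon)^2<2\varepsilon$ and $\frac{n-m}{n-1}\le1$. □

The statement of [5, Theorem 12] is that for $n\ge3$ there is a constant $C>0$ such that, for every $0<\varepsilon\le\frac1{10}$, the instance $I(n,\varepsilon)$ satisfies $v_2^*/v_1^*>\frac{n-2}{n-1}-\delta$ for some $0<\delta\le C\varepsilon$. This is the case $m=2$ of Theorem 5, with $C=2$ and $\delta=2\varepsilon$.

Letting $\varepsilon\to0$ in Theorem 5 and using Proposition 4 determines the worst-case ratio for every number of rows up to $n$.

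**Corollary 6.** *Let $n\ge3$ and $m\in[n]$. Over all instances with $n$ departments and $v_1^*>0$,*

$$
\sup\frac{v_m^*}{v_1^*}=\frac{n-m}{n-1}.
$$

## 4 Conclusion and future work

We gave short proofs of the relations between optimal row layouts found in [5]. For arbitrary lengths, $n\ge3$ and $m\le n$, the additional rows can always be used to close the $m-1$ most expensive gaps of a single-row layout. A sum of triangle inequalities shows that no method guarantees a better factor than the resulting $\frac{n-m}{n-1}$.

The lengths in $I(n,\varepsilon)$ grow geometrically, whereas equal lengths allow the factor $\frac1m$. A natural next question is to find the best factor when the ratio of the largest to the smallest length is bounded by a given constant.
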